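# Few-Call Distillation: A Logarithmic Barrier for Nonnegative Losses That Can Reach Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

FastOPD distills a flow policy with five student calls and one teacher call per sample. Its Wasserstein guarantee refers to an Euler surrogate of the teacher. We ask how well any objective of comparable cost can control the distance to the teacher itself. We consider population losses and teachers that are Lipschitz in space and time, with dimension and sampling schedule fixed.

Suppose the student class contains a uniformly $\epsilon$-accurate flow map. We show that every nonnegative, locally bounded per-sample loss that can reach zero and makes $k$ student calls can prefer a student with error $\Omega\big(\epsilon\log(1/\epsilon)/(k\log 2k)\big)$ as $\epsilon\to0$. This holds even with adaptive calls, derivatives of all orders, and $\epsilon^{-1/13}$ teacher calls. An on-policy objective with one teacher call matches the bound up to the factor $\log 2k$, once $k$ exceeds a constant. For a loss that is dominated by the squared uniform error, $\log^{2+o(1)}(1/\epsilon)$ student calls are necessary and sufficient for a guarantee $W_2=O(\sqrt{\mathcal L}+\epsilon)$.

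## 1 Introduction

A large flow policy can be made cheap to deploy by distilling it into a small network that jumps along its trajectories. Regressing on complete teacher trajectories is expensive, so practical objectives check a few local identities per sample. FastOPD (Oh et al., 2026) checks the teacher's velocity at one on-policy state, and it checks one self-consistency relation. Under two coverage assumptions, its authors prove $W_2\le C\sqrt{\mathcal L}$.

The reference distribution in that theorem replaces each jump by two Euler steps of the teacher. This can be far from the teacher's own distribution. For standard Gaussian data and one jump, the reference is $\mathcal N(0,\mathbf I/4)$. One would like an equally cheap objective that refers to the exact teacher. Since a lightweight student cannot represent the teacher exactly, the objective should also tolerate approximation error: if the class contains an $\epsilon$-accurate student, minimizing the loss should give error $O(\epsilon)$.

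In this work, we show that no nonnegative, locally bounded loss that can reach zero achieves this with a bounded number of calls. We also determine, up to $\log\log$ factors, how many calls are needed. We study two quantities:

- The *amplification* is the worst-case ratio of the minimizer's error to $\epsilon$.
- The *certificate constant* is the best $C$ in $W_2\le C(\sqrt{\mathcal L}+\epsilon)$, for a loss scaled so that $\sqrt{\mathcal L}$ is at most the uniform error plus $\epsilon$.

Write $J=\log(1/\epsilon)$. For $k$ student calls, Lipschitz teachers, fixed dimension and a fixed $K$-step schedule, we obtain the following orders as $\epsilon\to0$.

| | Lower bound (up to $\epsilon^{-1/13}$ teacher calls) | Upper bound (one teacher call, $k\ge K+12$) |
|---|---|---|
| Amplification | $1+\dfrac{J}{k\log 2k}$ | $1+\dfrac Jk$ |
| Certificate constant | $1+\dfrac{J}{k\log 2k}+\dfrac{J}{\sqrt k\,\log^2J}$ | $1+\dfrac J{\sqrt k}$ |

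For fixed $k\ge K+12$, the optimal value of both quantities is $\Theta(\log(1/\epsilon))$. The results also support FastOPD's single-state design: even $\epsilon^{-1/13}$ teacher states per sample do not remove the logarithm, while polylogarithmically many calls to the student do.

## 2 Background

**Flow Map Models.** Fix a dimension $d$, a constant $L\ge4$, and a schedule $1=t_0>\dots>t_K=0$. The teacher class $\mathcal V$ consists of the fields $v:\mathbb R^d\times[0,1]\to\mathbb R^d$ with
$$\|v(x,t)-v(y,t)\|\le L\|x-y\|,\qquad \|v(x,t)-v(x,s)\|\le L(1+\|x\|)|t-s|,\qquad \|v(0,t)\|\le L.$$
Let $\Phi_v(x,s,t)$ be the flow of $v$ from time $s$ to time $t\le s$.

A *student* is a locally bounded Borel function $u(x,s,t)$, with jumps $f_u(x,s,t)=x+(t-s)u(x,s,t)$. The exact student $u_v$ is defined by $f_{u_v}=\Phi_v$ and $u_v(x,t,t)=v(x,t)$. We call $u$ *$\epsilon$-accurate* if $\|u-u_v\|_\infty\le\epsilon$. Starting from $z\sim\mathcal N(0,\mathbf I)$, let $W(u,v)$ be the $W_2$ distance between the laws of the student's $K$-jump output and of $\Phi_v(z,1,0)$.

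**Error Bounds for Distillation.** Boffi et al. (2024; 2025) bound $W_2$ by Lagrangian and Eulerian losses. Li et al. (2026) bound the map error by velocity and consistency residuals. Park et al. (2026) bound long-jump errors by accumulated defects in the shortcut relation of Frans et al. (2025). Like the FastOPD theorem, these are upper bounds for particular residuals. We know of no earlier lower bound that covers all objectives with a given call budget.

**Residual Losses and Verification.** For parametric PDEs, Bachmayr et al. (2024) study losses that are proportional to the squared error. Our certificate constant is a version of this requirement. Holland and Xue (2026) prove query lower bounds for interactively verifying polynomial sums. Their trusted oracle is approximate and the prover's messages are exact, whereas our teacher is exact and our student is approximate.

**Borrowed Tools.** Our hard student is an interval version of Ribe's (1979) entropy functional, which is nearly additive but far from linear. The function that hides it resembles the logarithm of a maximal function (Coifman and Rochberg, 1980). Writing a query algorithm as a sum of nonnegative functions of few coordinates is standard (see Göös et al., 2016). Our upper bounds use the integral residual behind secant losses (Liu and Yue, 2025), randomized multilevel estimation (Giles, 2008; Rhee and Glynn, 2015), and betting products (Waudby-Smith and Ramdas, 2024).

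## 3 A Barrier for Few-Call Objectives

**Overview.** Take $v=0$ on the line and $u(x,s,t)=\delta\log(1+(s-t)/h)$. This student is exact on the diagonal. Its average velocity on any interval differs from the mean over the two halves by at most $\delta\log2$. Yet its one-jump output is off by more than $\delta\log(1/h)$. A test designed for this student would catch it. We show that, after randomizing the teacher and adding noise of size $\epsilon$, no few-call objective can separate such a drift from harmless approximation error. All proofs are in Appendix A.

**Few-Call Objectives.** A *$(k,n)$-objective* is a function $\mathcal L(u,v)=\mathbb E_\omega\,\ell_\omega(u,v)$, where $\ell_\omega\ge0$ is computed by a measurable procedure making at most $k$ student calls and $n$ teacher calls. The seed $\omega$ may contain noise, times, and demonstrations from a fixed dataset. Its law does not depend on $(u,v)$. Calls may be adaptive, and the objective may be tuned to $\epsilon$. A call to a smooth network returns its value and all its derivatives at the chosen point. An objective that uses derivatives need only be defined on smooth pairs.

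The objective is *regular* if two conditions hold.

- **(R1)** For every smooth $v\in\mathcal V$, some student has zero loss.
- **(R2)** $\mathcal L$ is bounded on the convex hull of any finitely many pairs $(u,v)$, with $v\in\mathcal V$, that are smooth and affine in $x$.

FastOPD on a finite dataset is a regular $(5,1)$-objective, since its two-step Euler target has zero loss. With bounded time weights, Lagrangian distillation, Eulerian distillation, and shortcut consistency with teacher matching on the diagonal are also regular.

Policies are conditioned on a context $c$, such as an observation. We allow any finitely supported law for $c$. Each sample draws one context and only passes it to the networks. For conditional policies, $\mathcal L$ and $W^2$ are averaged over $c$, and $\|\cdot\|_\infty$ includes a maximum over $c$.

**Two Measures of Quality.** The *amplification* of $\mathcal L$ is
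$$\mathrm{Amp}_\epsilon(\mathcal L)=\sup\Big\{\frac{W(u,v)}{\epsilon}:\ \|u^\star-u_v\|_\infty\le\epsilon,\ \ \mathcal L(u,v)\le\mathcal L(u^\star,v)\Big\},$$
where the supremum is over conditional teachers $v$ and students $u,u^\star$. It is the best guarantee for minimizing $\mathcal L$ over an arbitrary class that contains an $\epsilon$-accurate student. It does not depend on the scale of $\mathcal L$.

A bound $W\le C\sqrt{\mathcal L}$ does depend on scale. We call $\mathcal L$ *calibrated* if
$$\sqrt{\mathcal L(u,v)}\le\|u-u_v\|_\infty+\epsilon\qquad\text{for all }u\text{ and all }v\in\mathcal V.$$
Its *certificate constant* $\mathrm{Cert}_\epsilon(\mathcal L)$ is the least $C$ such that $W(u,v)\le C(\sqrt{\mathcal L(u,v)}+\epsilon)$ for all such pairs.

**The Hard Teachers.** For the rest of this section, $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ depends only on the schedule. Put
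$$N=\lceil\epsilon^{-1/4}\rceil,\qquad \Gamma=\sqrt\epsilon,\qquad \mathcal G=[-\Gamma,\Gamma]^{N+1},\qquad \alpha(t)=\sqrt{t^2+(1-t)^2}.$$
The field $v_0(x,t)=\alpha'(t)x/\alpha(t)$ is the exact flow-matching velocity for standard Gaussian data. Fix a smooth $\chi\ge0$, supported in $[-3/4,3/4]$, whose integer translates sum to one. Identify a vector $G\in\mathbb R^{N+1}$ with the function $G(t)=\sum_{i=0}^NG_i\,\chi(Nt-i)$. For a fixed unit vector $\mathbf e$ and $G\in\mathcal G$, define
$$v_G(x,t)=v_0(x,t)-\alpha(t)G(t)\,\mathbf e.$$
These teachers are smooth, affine in $x$, and uniformly within $\sqrt\epsilon$ of $v_0$.

**The Hard Students.** Write the average of $G$ over an interval $I$ as $\mu_I(G)=\sum_iw_{I,i}G_i$. If $I$ is a point, this is the value there. Let $\nu_I$ be the number of nonzero weights $w_{I,i}$, and set
$$\psi_I=\varphi(\nu_I),\qquad \varphi(y)=\min\Big\{1,\Big(\frac{3\log y}{\log N}-1\Big)_+\Big\}.$$
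Thus $\psi_I$ rises logarithmically from $0$ on short intervals to $1$ on long ones.

Let $N'=\lceil1/\epsilon\rceil$. For $0\le p,q\le N'$, let $I(p,q)$ be the interval with endpoints $p/N'$ and $q/N'$, and let $\mathcal I$ be the set of these intervals. Given a drift $H\in\mathbb R^{N+1}$ and noise $\xi\in\mathbb R^{\mathcal I}$, define
$$Y_I=\mu_I(G)+\psi_I\,\mu_I(H)+\xi_I,\qquad Y(s,t)=\sum_{p,q}Y_{I(p,q)}\,\chi(N's-p)\,\chi(N't-q),$$
$$u[G,H,\xi](x,s,t)=u_{v_0}(x,s,t)-\alpha(t)Y(s,t)\,\mathbf e.$$
Up to noise, this student follows $v_G$ on short jumps and $v_{G+H}$ on long jumps.

**Proposition 1.** *Let $G\in\mathcal G$ and $u=u[G,H,\xi]$. Then $v_G\in\mathcal V$ and*
$$\|u-u_{v_G}\|_\infty\le\|H\|_\infty+\|\xi\|_\infty+\epsilon/4.$$
*If also $G+H\in\mathcal G$, then $W(u,v_G)\ge|\mu_{[0,1]}(H)|-\|\xi\|_\infty-\epsilon/4$.*

**Hiding the Drift.** The main step shows that any few calls to a drifting student can be explained by a different teacher and a small change in the noise. We write $\odot$ for the coordinatewise product.

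**Proposition 2.** *Let $\mathcal L$ be a $(k,n)$-objective with $k\ge1$ and $n\le\epsilon^{-1/13}$, and put $\rho=12\log(20k)/J$. There is a finite list of triples $(Q,a,\Psi)$, with $Q\subset\mathcal I$, $|Q|\le4k$, $a\in[0,1]^{N+1}$, and $\Psi$ measurable with values in $[0,\infty]$, such that for all $G\in\mathcal G$, $H$ and $\xi$,*
$$\mathcal L\big(u[G,H,\xi],v_G\big)=\sum_{(Q,a,\Psi)}\Psi\big(G+a\odot H,\ \xi_Q+r(H)\big).\tag{1}$$
*In each term, $r(H)\in\mathbb R^Q$ is linear in $H$ and satisfies $\|r(H)\|_\infty\le\rho\|H\|_\infty$.*

A drift of size $D$ therefore shifts the visible noise by only $O(D\log(2k)/J)$. Changing measure in each term of (1) gives both lower bounds. Below, $c_0>0$ is a universal constant.

**Theorem 1 (Amplification).** *Let $\epsilon\le\epsilon_0$, $k\ge1$ and $n\le\epsilon^{-1/13}$. Every regular $(k,n)$-objective satisfies*
$$\mathrm{Amp}_\epsilon(\mathcal L)\ge c_0\Big(1+\frac{J}{k\log2k}\Big).$$

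**Theorem 2 (Certificates).** *Under the same conditions on $\epsilon,k,n$, every calibrated $(k,n)$-objective satisfies*
$$\mathrm{Cert}_\epsilon(\mathcal L)\ge c_0\Big(1+\frac J{k\log2k}+\frac J{\sqrt k\,\log^2J}\Big).$$

Both theorems hold in every dimension, including $d=1$. Theorem 1 uses two contexts with the same teacher. Theorem 2 uses one context and does not need regularity.

## 4 Multiscale On-Policy Distillation

We now nearly attain both bounds with one teacher call. The idea is to combine consistency residuals from random scales before penalizing them, so that approximation noise cancels and drift accumulates. In this section $\epsilon\le1/2$, the letter $C$ denotes constants depending only on $L$ and $K$, and
$$m=\Big\lceil\log_2\frac{1+\sqrt d}{\epsilon}\Big\rceil,\qquad M=L(L+1)e^L,\qquad \Lambda=2(1+Le^{2L}).$$

### 4.1 Objectives and Guarantees

**Algorithm 1: Residuals for one sample.**

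1. Draw $z\sim\mathcal N(0,\mathbf I)$ and a uniform $j\in\{0,\dots,K-1\}$. With probability $1/2$ set $b=t_{j+1}$. Otherwise draw $b$ uniformly from $(t_{j+1},t_j)$.
2. Run $j$ student jumps from $z$ to reach $\hat x_j$. Define $X_s=f_u(\hat x_j,t_j,s)$ and $U_{[t,s]}=u(X_s,s,t)$, to be evaluated only where needed.
3. Draw a uniform $l\in\{0,\dots,m-1\}$. Draw $I$ uniformly among the $2^l$ equal parts of $[b,t_j]$, and let $I',I''$ be its halves. Set $Z=U_I-\frac12(U_{I'}+U_{I''})$. Repeat this step independently to obtain $Z_1,\dots,Z_B$.
4. Draw a uniform $\tau\in[b,t_j]$. Let $I_\tau$ be the part containing $\tau$ among $2^m$ equal parts of $[b,t_j]$. Set
$$R=\Big(\|U_{I_\tau}-v(X_\tau,\tau)\|-M(1+\|z\|)2^{-m}\Big)_+.$$

The algorithm makes at most $5B+K+2$ student calls and one teacher call. Let $\mathbb E_\zeta$ denote expectation given $\zeta=(z,j,b)$, and define the integral residual
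$$P=U_{[b,t_j]}-\mathbb E_\zeta\,v(X_\tau,\tau).$$

**Proposition 3.** *For every student $u$ and every $v\in\mathcal V$:*

*(a) $W(u,v)\le C\|P\|_{L^2}$, and $\|P\|_{L^2}\le\|m\,\mathbb E_\zeta Z\|_{L^2}+\|R\|_{L^2}+M\epsilon$.*

*(b) Each of $\|Z\|$, $\|m\,\mathbb E_\zeta Z\|$, $R$ and $\|P\|$ is at most $\Lambda\|u-u_v\|_\infty$.*

**Averaged Objective.** The first loss averages the residuals and then squares:
$$\ell_{\rm avg}=\Big\|\frac mB\sum_{i=1}^BZ_i\Big\|^2+R^2.$$

**Product Objective.** The second loss multiplies them. Let $\kappa=\Lambda\epsilon$, and let $\bar Z_i$ be the projection of $Z_i$ onto the ball of radius $\kappa$. Set
$$\Pi=\sum_{q=1}^d\Big[\frac12\prod_{i=1}^B\Big(1+\frac{\bar Z_{i,q}}\kappa\Big)+\frac12\prod_{i=1}^B\Big(1-\frac{\bar Z_{i,q}}\kappa\Big)-1\Big],$$
$$\ell_{\rm prod}=\kappa^2\,\Pi_++m^2\|Z_1-\bar Z_1\|^2+R^2.$$

**Theorem 3.** *Let $\epsilon\le1/2$ and $k\ge K+12$. For suitable choices of $B$:*

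*(a) A positive multiple of $\mathcal L_{\rm avg}$ is a calibrated $(k,1)$-objective with $\mathrm{Cert}_\epsilon\le C(1+m/\sqrt k)$.*

*(b) $\mathcal L_{\rm prod}$ is a regular $(k,1)$-objective with $\mathrm{Amp}_\epsilon\le C\sqrt d\,(1+m/k)$.*

These guarantees refer to the exact teacher distribution. They need no coverage assumption and no smoothness of the student. Since $m=\Theta(J)$ for fixed $d$, Theorems 1–3 give the following.

**Corollary 1.** *Fix $d$, $L$ and the schedule. Let $\epsilon\to0$ with $1\le n\le\epsilon^{-1/13}$.*

1. *For fixed $k\ge K+12$, the optimal amplification of regular objectives and the optimal certificate constant of calibrated objectives are both $\Theta(J)$.*
2. *For regular objectives, bounded amplification requires $k=\Omega(J/\log J)$, and $k=O(J)$ suffices.*
3. *For calibrated objectives, a bounded certificate constant requires $k=\Omega(J^2/\log^4J)$, and $k=O(J^2)$ suffices.*

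### 4.2 Role of the Assumptions

**Nonnegativity.** This assumption cannot be dropped. For independent $\tau,\tau'$, the signed loss
$$\big\langle U_{[b,t_j]}-v(X_\tau,\tau),\ U_{[b,t_j]}-v(X_{\tau'},\tau')\big\rangle$$
has mean $\|P\|_{L^2}^2$. By Proposition 3, this mean vanishes at $u_v$ and has bounded amplification. However, the per-sample variance does not in general vanish at the exact student. Nonnegative losses with a positive minimum, such as secant losses, fail (R1) and are outside Theorem 1.

**Scope.** The results concern values and minimizers of population losses. They do not describe finite-sample behavior or the fixed points of stop-gradient training. The lower bounds are asymptotic and worst-case over student classes, so they make no prediction about a particular benchmark. The hard teachers are close to an exact flow-matching field, but we do not prove the bounds for exact flow-matching teachers alone.

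## 5 Conclusion

For Lipschitz teachers, every regular objective with FastOPD's call budget loses a factor of order at least $\log(1/\epsilon)$ against an $\epsilon$-accurate student in the worst case. A constant number of calls attains this order. In fixed dimension, about $\log(1/\epsilon)$ student calls remove the factor from the minimizer's error, and about $\log^2(1/\epsilon)$ remove it from a calibrated Wasserstein certificate. One teacher state suffices in both cases.

## A Proofs

In the first four proofs, every requirement that $\epsilon$ be small is independent of $k$, $n$, $d$ and the objective.

### Proof of Proposition 1

With $y=2t-1$, we have $\alpha'/\alpha=2y/(1+y^2)$. This function is bounded by $1$, and its $t$-derivative is bounded by $4$. Also $\alpha\le1$ and $|\alpha'|\le1$. For $G\in\mathcal G$ and small $\epsilon$,
$$|G(t)|\le\Gamma,\qquad \operatorname{Lip}(G)\le2\|\chi'\|_\infty N\Gamma\le1/4.$$
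Hence $v_G\in\mathcal V$.

Along the flow of $v_G$, the quantity $x/\alpha(t)$ has derivative $-G(t)\mathbf e$. Therefore
$$u_{v_G}(x,s,t)=u_{v_0}(x,s,t)-\alpha(t)\,\mu_{[t,s]}(G)\,\mathbf e.$$
The value $Y(s,t)$ is a convex combination of values $Y_I$, where the endpoints of $I$ are within $\epsilon$ of $s$ and $t$. For these intervals, $|\mu_I(G)-\mu_{[t,s]}(G)|\le\epsilon/4$. This proves the first inequality.

A student jump adds $(s-t)Y(s,t)\mathbf e$ to $x/\alpha$, and $\alpha(0)=\alpha(1)=1$. Both output laws are therefore translates of $\mathcal N(0,\mathbf I)$, and
$$W(u,v_G)=\Big|\sum_j(t_j-t_{j+1})\,Y(t_j,t_{j+1})-\mu_{[0,1]}(G)\Big|.\tag{2}$$

The weights $w_{I,i}$ sum to one. Since $\chi\le1$ and $\int\chi=1$, each is at most $\min\{1,1/(N|I|)\}$. Together with the support of $\chi$, this gives
$$N|I|\le\nu_I\le N|I|+3,\qquad w_{I,i}\le4/\nu_I.\tag{3}$$

For small $\epsilon$, every interval contributing to $Y(t_j,t_{j+1})$ has length at least $N^{-1/3}$. By (3) it has $\psi_I=1$, so $Y_I=\mu_I(G+H)+\xi_I$. If $G+H\in\mathcal G$, then $Y(t_j,t_{j+1})$ is within $\|\xi\|_\infty+\epsilon/4$ of $\mu_{[t_{j+1},t_j]}(G+H)$. Substituting in (2) proves the second inequality. ∎

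### Proof of Proposition 2

*Decomposing the loss.* Regard the teacher as a function of the coordinates $G_i$, and the student as a function of the coordinates $Y_I$. A teacher call, including all derivatives, reads at most two coordinates of $G$. A student call reads at most four coordinates of $Y$. The query point determines which coordinates are read.

For $Q\subset\mathcal I$ and $S\subset\{0,\dots,N\}$ with $|Q|\le4k$ and $|S|\le2n$, set
$$F_{Q,S}=\mathbb E_\omega\big[\ell_\omega\cdot\mathbf 1\{\text{the sets of coordinates read are exactly }Q\text{ and }S\}\big].$$
Fix $\omega$, and suppose a run reads exactly $Q$ and $S$. Any input that agrees on those coordinates produces the same run. Hence $F_{Q,S}$ depends only on $(G_S,Y_Q)$, and
$$\mathcal L=\sum_{Q,S}F_{Q,S}(G_S,Y_Q),\qquad F_{Q,S}\ge0.$$
Extend $F_{Q,S}$ by zero when $G_S\notin[-\Gamma,\Gamma]^S$.

*Choosing $a$.* Fix $(Q,S)$. Consider the family consisting of $S$ and the supports of the vectors $w_I$ for $I\in Q$. Let $y_i$ be the smallest cardinality of a member containing $i$, with $y_i=\infty$ if there is none. Set $a_i=\varphi(y_i)$, where $\varphi(\infty)=1$.

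For small $\epsilon$ we have $|S|\le N^{1/3}$, so $a$ vanishes on $S$. Charge each index to a smallest member containing it. Each member then contributes at most $1$ to $\sum_i1/y_i$, so
$$\sum_i1/y_i\le4k+1.$$

Let $I\in Q$. On the support of $w_I$ we have $y_i\le\nu_I$, and hence
$$0\le\psi_I-a_i\le\frac3{\log N}\log\frac{\nu_I}{y_i}.$$
Jensen's inequality, (3), and $\log N\ge J/4$ give
$$\sum_iw_{I,i}|\psi_I-a_i|\le\frac3{\log N}\log\sum_i\frac{w_{I,i}\,\nu_I}{y_i}\le\frac{3\log(16k+4)}{\log N}\le\rho.\tag{4}$$

*Changing the teacher.* For $I\in Q$, define $r(H)_I=\sum_iw_{I,i}(\psi_I-a_i)H_i$. By (4), $\|r(H)\|_\infty\le\rho\|H\|_\infty$. With $\tilde G=G+a\odot H$ and $\tilde\xi=\xi_Q+r(H)$, we have
$$G_S=\tilde G_S,\qquad Y_I=\mu_I(\tilde G)+\tilde\xi_I\quad(I\in Q).$$
Thus (1) holds with $\Psi(\tilde G,\tilde\xi)=F_{Q,S}\big(\tilde G_S,(\mu_I(\tilde G)+\tilde\xi_I)_{I\in Q}\big)$. ∎

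### Proof of Theorem 1

For $G=0$, the student with $Y\equiv\epsilon$ is $\epsilon$-accurate and has $W=\epsilon$ by (2). Hence $\mathrm{Amp}_\epsilon\ge1$.

*Three random students.* Set
$$\delta=\frac\epsilon{16k},\qquad D=\frac\delta{2\rho}=\frac{\epsilon J}{384\,k\log(20k)},\qquad \gamma=\frac D\Gamma.$$
Since $\gamma\le\sqrt\epsilon\,J$, we have $\gamma(N+1)\le1/2$ for small $\epsilon$. Draw independently

- $G$ uniformly from $\mathcal G$;
- $\xi^\star$ uniformly from $[-\epsilon/2,\epsilon/2]^{\mathcal I}$;
- $\xi$ uniformly from $[-\epsilon/2+\delta,\epsilon/2-\delta]^{\mathcal I}$.

Define
$$H^\pm=\gamma(\pm\Gamma\mathbf 1-G),\qquad u^\star=u[G,0,\xi^\star],\qquad u^\pm=u[G,H^\pm,\xi].$$
Then $\|H^\pm\|_\infty\le2D$. Each drift moves $G$ toward a corner of the box, so $G+a\odot H^\pm\in\mathcal G$ for every $a\in[0,1]^{N+1}$.

*Comparing their losses.* Fix a sign and a term of (1). The map
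$$(G,\xi_Q)\mapsto\big(G+a\odot H^\pm,\ \xi_Q+r(H^\pm)\big)$$
is affine and block triangular, with determinant $\prod_i(1-\gamma a_i)\ge1/2$. Since $\|r(H^\pm)\|_\infty\le\delta$, it sends the support of $(G,\xi_Q)$ into $\mathcal G\times[-\epsilon/2,\epsilon/2]^Q$.

The uniform density of $\xi_Q$ exceeds that of $\xi^\star_Q$ by a factor of at most $(1-\frac1{8k})^{-4k}\le2$. So the image has density at most four times that of $(G,\xi_Q^\star)$. Because each $\Psi$ is nonnegative, summing over the terms of (1) gives
$$\mathbb E\,\mathcal L(u^\pm,v_G)\le4\,\mathbb E\,\mathcal L(u^\star,v_G).$$

The pairs $(u^\star,v_G)$ range over an affine image of a box, so the right side is finite by (R2). Some outcome therefore satisfies
$$\mathcal L(u^+,v_G)+\mathcal L(u^-,v_G)\le8\,\mathcal L(u^\star,v_G).$$
Fix this outcome. By Proposition 1, $u^\star$ is $\epsilon$-accurate. Since $\mu_{[0,1]}(H^+)-\mu_{[0,1]}(H^-)=2D$, the same proposition shows that one of $u^\pm$, which we call $u^\circ$, satisfies
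$$W(u^\circ,v_G)\ge D-\epsilon,\qquad \mathcal L(u^\circ,v_G)\le8\,\mathcal L(u^\star,v_G).\tag{5}$$

*Reversing the ranking.* Take two contexts with probabilities $1/16$ and $15/16$, both with teacher $v_G$. One conditional student uses $u^\star$ in both contexts. A second uses $u^\circ$ in the first context and a zero-loss student from (R1) in the other. By (5), the second student has at most half the loss of the first, and its error is at least $(D-\epsilon)/4$. Hence
$$\mathrm{Amp}_\epsilon\ge\max\{1,\ (D/\epsilon-1)/4\},$$
which proves the theorem. ∎

### Proof of Theorem 2

For $G=0$, the student with $Y\equiv\epsilon$ gives $\mathrm{Cert}_\epsilon\ge1/3$.

In the preceding proof, calibration gives $\mathcal L(u^\star,v_G)\le4\epsilon^2$ for every outcome. So (5) holds without regularity, and $\mathcal L(u^\circ,v_G)\le32\epsilon^2$. Together with $\mathrm{Cert}_\epsilon\ge1/3$, this gives the term $J/(k\log2k)$.

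For the last term we may assume $k\le J^2$, since otherwise that term is at most $1$. Now set
$$\sigma=\frac\epsilon{\sqrt{2\log(16k)}},\qquad \theta=4\log J,\qquad D=\frac\sigma{\rho\sqrt{2k\theta}}.$$
For small $\epsilon$, we have $\theta\ge1$, $D\le\epsilon J$ and $\theta D\le\Gamma/N$. Also
$$D=\Omega\Big(\frac{\epsilon J}{\sqrt k\,\log^2J}\Big).\tag{6}$$

Consider three random pairs $(u[G,H,\xi],v_G)$. In each, $G$ and the coordinates $\xi_I$ are independent.

| Ensemble | $G$ uniform on | $H$ | Law of $\xi_I$ |
|---|---|---|---|
| $0$ | $\mathcal G$ | $0$ | $\mathcal N(0,\sigma^2)$ conditioned on $[-2\epsilon,2\epsilon]$ |
| $1$ | $(1-1/N)\mathcal G$ | $D\mathbf 1$ | $\mathcal N(0,\sigma^2)$ conditioned on $[-\epsilon,\epsilon]$ |
| $\theta$ | $\mathcal G$ | $\theta D\mathbf 1$ | $\mathcal N(0,\sigma^2)$ |

Fix a term of (1) and write $r=r(D\mathbf 1)$. Then
$$\|r\|_\infty\le\rho D\le\epsilon,\qquad \|r\|_2^2\le4k\rho^2D^2=2\sigma^2/\theta.$$
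Let $p_0,p_1,p_\theta$ be the densities of the argument $(\tilde G,\tilde\xi)$ of $\Psi$ in the three ensembles. Let $g$ be the density of $\mathcal N(0,\sigma^2\mathbf I_Q)$ divided by the volume of $\mathcal G$.

On the support of $p_1$, both $\tilde G$ and $\tilde G-\theta Da$ lie in $\mathcal G$, and $\|\tilde\xi\|_\infty\le2\epsilon$. On that support we therefore have
$$p_0\ge g(\tilde\xi),\qquad p_\theta=g(\tilde\xi-\theta r),\qquad p_1\le6\,g(\tilde\xi-r).$$
The factor $6$ has two sources. The volume ratio is $(1-1/N)^{-(N+1)}\le3$ for small $\epsilon$. Conditioning removes probability at most $2e^{-\epsilon^2/(2\sigma^2)}=1/(8k)$ from each of at most $4k$ coordinates, which costs a factor of at most $2$.

Put $T=\langle\tilde\xi,r\rangle/\sigma^2$. If $T\le2$, then $g(\tilde\xi-r)\le e^2g(\tilde\xi)$. If $T>2$, then
$$\frac{g(\tilde\xi-r)}{g(\tilde\xi-\theta r)}\le\exp\Big(-2(\theta-1)+\frac{\theta^2\|r\|_2^2}{2\sigma^2}\Big)\le e^{2-\theta}=e^2J^{-4}.$$
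Thus $p_1\le6e^2(p_0+J^{-4}p_\theta)$ everywhere. Summing over the terms of (1),
$$\mathbb E_1\mathcal L\le6e^2\big(\mathbb E_0\mathcal L+J^{-4}\,\mathbb E_\theta\mathcal L\big).$$

Calibration and Proposition 1 give $\mathbb E_0\mathcal L\le16\epsilon^2$. Since $|\mathcal I|=O(\epsilon^{-2})$, the Gaussian maximal inequality gives $\mathbb E_\theta\|\xi\|_\infty^2=O(\epsilon^2J)$. Hence $\mathbb E_\theta\mathcal L=O(\theta^2J^2\epsilon^2)$, and so $\mathbb E_1\mathcal L=O(\epsilon^2)$.

Some outcome of ensemble $1$ therefore has $\mathcal L=O(\epsilon^2)$. Every outcome of that ensemble has $W\ge D-2\epsilon$ by Proposition 1. Combining this with (6) and $\mathrm{Cert}_\epsilon\ge1/3$ gives the last term. ∎

### Proof of Proposition 3

*(a)* Given $\zeta$ and $l$, the mean of $Z$ is the average of $U_I$ at level $l$ minus the average at level $l+1$. These differences telescope:
$$m\,\mathbb E_\zeta Z=U_{[b,t_j]}-\mathbb E_\zeta U_{I_\tau}.\tag{7}$$
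It follows that
$$\|P\|\le\|m\,\mathbb E_\zeta Z\|+\mathbb E_\zeta R+M(1+\|z\|)2^{-m}.$$
The last term has $L^2$ norm at most $M\epsilon$. This proves the bound on $\|P\|_{L^2}$.

Fix $z$ and $j$, and regard $P$ as a function of $b$. Since $X_b=\hat x_j-(t_j-b)U_{[b,t_j]}$,
$$X_b=\hat x_j-\int_b^{t_j}v(X_\tau,\tau)\,d\tau-(t_j-b)P(b).$$
The bounded function $\Delta(b)=\|X_b-\Phi_v(\hat x_j,t_j,b)\|$ therefore satisfies $\Delta(b)\le\|P(b)\|+L\int_b^{t_j}\Delta$. Grönwall's inequality gives
$$\Delta(t_{j+1})\le\|P(t_{j+1})\|+Le^L\int_{t_{j+1}}^{t_j}\|P(b)\|\,db\le2Le^L\,\mathbb E_b\|P\|.$$
The teacher's flow is $e^L$-Lipschitz, so summing the errors of the $K$ jumps yields
$$\|\hat x_K-\Phi_v(z,1,0)\|\le2KLe^{2L}\,\mathbb E_{j,b}\|P\|.$$
Coupling the two outputs through $z$ proves $W\le C\|P\|_{L^2}$.

*(b)* Let $\eta=\|u-u_v\|_\infty$ and $x_s=\Phi_v(z,1,s)$. A student jump of length $h$ multiplies the distance to this trajectory by at most $e^{Lh}$ and adds at most $h\eta$. Hence $\|X_s-x_s\|\le e^L\eta$.

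For $I=[t,s]$, let $U_I^*=u_v(x_s,s,t)$, which is the average of $v(x_\tau,\tau)$ over $I$. The function $u_v$ is $Le^L$-Lipschitz in $x$. Consequently
$$\|U_I-U_I^*\|\le\Lambda\eta/2,\qquad \|v(X_\tau,\tau)-v(x_\tau,\tau)\|\le\Lambda\eta/2.$$
Replacing $U$ by $U^*$ and $X$ by $x$ makes $Z$, the right side of (7), and $P$ vanish. This proves three of the four bounds.

For $R$, note that $\|v(x,t)\|\le L(1+\|x\|)$, so $1+\|x_\tau\|\le e^L(1+\|z\|)$. The map $\tau\mapsto v(x_\tau,\tau)$ is then $M(1+\|z\|)$-Lipschitz. Hence
$$\|U^*_{I_\tau}-v(x_\tau,\tau)\|\le M(1+\|z\|)2^{-m},$$
and $R\le\Lambda\eta$. ∎

### Proof of Theorem 3

Let $B_0=\lfloor(k-K-2)/5\rfloor$. Then $B_0\ge2$ and $B_0\ge k/C$. Any $B\le B_0$ respects the call budget.

*(a)* Take $B=B_0$. The $Z_i$ are independent and identically distributed given $\zeta$, so
$$\mathcal L_{\rm avg}=\mathbb E\|m\,\mathbb E_\zeta Z\|^2+\frac{m^2}B\,\mathbb E\|Z-\mathbb E_\zeta Z\|^2+\mathbb ER^2.$$
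Proposition 3 gives
$$W\le C\big(\sqrt{\mathcal L_{\rm avg}}+\epsilon\big),\qquad \mathcal L_{\rm avg}\le\Lambda^2\Big(2+\frac{m^2}B\Big)\|u-u_v\|_\infty^2.$$
Dividing the loss by $\Lambda^2(2+m^2/B)$ proves (a).

*(b)* Take $B=\min\{B_0,m\}\ge2$, and put $y=\mathbb E_\zeta\bar Z_1/\kappa$. Conditional independence gives
$$\mathbb E_\zeta\Pi=\sum_{q=1}^d\sum_{p\ge1}\binom B{2p}y_q^{2p},$$
and therefore
$$\frac{B^2\|y\|^2}4\le\mathbb E_\zeta\Pi\le\cosh(B\|y\|)-1.\tag{8}$$

For any student, the lower bound in (8) implies
$$\mathcal L_{\rm prod}\ge\frac{B^2}4\,\mathbb E\|\mathbb E_\zeta\bar Z_1\|^2+m^2\,\mathbb E\|Z_1-\bar Z_1\|^2+\mathbb ER^2.$$
Hence $\|m\,\mathbb E_\zeta Z\|_{L^2}\le(1+2m/B)\sqrt{\mathcal L_{\rm prod}}$. Since $B\le m$, Proposition 3(a) gives
$$W^2\le C\big((m/B)^2\mathcal L_{\rm prod}+\epsilon^2\big).\tag{9}$$

For an $\epsilon$-accurate student, Proposition 3(b) gives $\bar Z_i=Z_i$, $R\le\kappa$ and $\|y\|\le1/m$. All factors in the products are nonnegative, so $\Pi\ge-d$ and $\Pi_+\le\Pi+d$. The upper bound in (8) then gives
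$$\mathcal L_{\rm prod}\le(d+2)\kappa^2.\tag{10}$$
Both (9) and (10) are preserved by averaging over contexts. Together they give
$$\mathrm{Amp}_\epsilon\le C\sqrt d\,m/B\le C\sqrt d\,(1+m/k).$$

It remains to check regularity. Proposition 3(b) shows that the loss vanishes at $u_v$, which is (R1). On a convex hull as in (R2), all states and network values in Algorithm 1 are uniformly $O(1+\|z\|)$, and $\Pi\le d\,2^B$. Hence (R2) holds. ∎
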